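# THE COMPUTATIONAL PRICE OF STABILIZING GREEDY DECISION TREES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Greedy splitting learns a decision tree quickly but unstably, and exhaustive search can learn a nearly optimal tree stably but slowly. Hara and Yoshida gave a fast and stable learner that is almost as accurate as the greedy algorithm in experiments. We prove that, under the randomized Exponential Time Hypothesis, no learner has all three properties on all inputs. Consider $n$ points with $K$ Boolean features and a sufficiently large fixed depth $B$. Suppose that a learner runs in time $O((n+K)^{cB})$, for a small constant $c$, and guarantees 90% of the greedy training accuracy in expectation. Then its average sensitivity is $\Omega(2^B)$ on some arbitrarily large inputs, which is the largest possible order. Even a guarantee of 51% rules out sensitivity that vanishes with $n$. These results cover the misclassification, Gini, and entropy criteria. For the misclassification criterion, we also consider learners that must match greedy splitting only when it tolerates an error of $h$ points at each node. For $h$ up to a small constant times $n$, the best worst-case sensitivity of such a fast learner is $2^B/h$, up to a factor polynomial in $B$ and linear in $\log K$.

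## 1 INTRODUCTION

People read decision trees as well as run them. A tree that is rebuilt from the root whenever one record leaves the training data is therefore of limited use, even if it predicts well. Hara & Yoshida (2023) measured this effect by *average sensitivity*: the expected number of nodes that change when a random training point is deleted.

They proposed two learners for trees of depth $B$. The first is nearly optimal in accuracy but requires exhaustive search. The second randomizes greedy splitting and is fast. Its accuracy guarantee refers only to the best tree of depth one, although in experiments it stays close to the greedy tree of depth $B$. They asked for hardness results on the trade-off between sensitivity and accuracy.

In this study, we ask whether their experimental observation can be made a theorem, for their fast learner or for any other. *Can a fast and stable learner always be nearly as accurate as the greedy algorithm?* Any two of these three requirements are compatible. In particular, the hardness of finding optimal trees does not answer the question, because the greedy tree is easy to compute. No information-theoretic argument answers it either, because exhaustive search can be made stable.

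We give a negative answer under the randomized Exponential Time Hypothesis (rETH). Table 1 summarizes the result. A learner that guarantees more than $6/7$ of the greedy score either takes time $(n+K)^{\Omega(B)}$, as exhaustive search does, or has worst-case sensitivity within a constant factor of the trivial maximum. A fast learner with vanishing sensitivity cannot guarantee a better ratio than a coin flip.

Table 1: Worst-case guarantees for a sufficiently large fixed depth $B$. The last two rows assume rETH.

| Learner | Time | Fraction of the greedy score | Average sensitivity |
|---|---|---|---|
| one leaf with a random label | $O(1)$ | $1/2$ | $0$ |
| greedy | $O(nK)$ | $1$ | less than $2^{B+2}$ |
| exhaustive (Proposition 4.2) | $O(n(2K)^B)$ | $1-\epsilon$ | $O(4^B\log(2K)/(\epsilon n))$ |
| any (Theorem 4.1) | $O((n+K)^{cB})$ | $\alpha>6/7$ | $\Omega((7\alpha-6)^2\,2^B)$ |
| any (Theorem 4.1) | $O((n+K)^{cB})$ | $\alpha>1/2$ | $\Omega((2\alpha-1)^2\,2^{B/2})$ |

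One may object that a stable learner should not have to match a greedy tree whose success depends on a few points. We therefore also study the worst tree that can be grown when every split may fall $h$ points short of the best split. Against this benchmark, a minor variant of the fast learner of Hara and Yoshida has sensitivity about $2^B/h$. Under rETH, we show that no fast learner improves on it by more than a factor $O(B^2(B+\log K))$, for $h$ up to a small constant times $n$.

The proofs construct training data on which the greedy algorithm spells out the solution of a hard search problem. Deleting a few typical points erases the solution, leaving data that can be generated without knowing it. A stable learner cannot react to these deletions, so it must find the solution by itself.

## 2 RELATED WORK

**Stable Decision Trees** The instability of greedy trees is a classical observation (Breiman, 1996), and Bertsimas & Digalakis (2023) give a practical method for reducing it. The closest work to ours is Hara & Yoshida (2023). We use their model, and our upper bounds are routine variants of theirs. Our contribution is the lower bounds.

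**Sensitivity Lower Bounds** Average sensitivity is due to Varma & Yoshida (2021). Fleming & Yoshida (2024) and Yoshida & Zhang (2026) prove sensitivity lower bounds for approximation algorithms, and Yu & Zadik (2026) exhibit easy estimation problems on which stable algorithms fail. These bounds hold regardless of running time. For our problem, stable and accurate algorithms exist, and the obstacle is computational.

**Computational Cost of Stability** Under cryptographic assumptions, generating synthetic data becomes hard when differential privacy is required (Ullman & Vadhan, 2011), and a certain task on ciphertexts becomes hard when replicability is required (Bun et al., 2023). Our result is in the same spirit. It uses a worst-case assumption, concerns a standard learning heuristic, and constrains the learner only under the deletion of one random point.

**Hardness of Learning Trees** Koch et al. (2024) derive the hardness of finding accurate trees from the parameterized nearest codeword problem. The distribution MAIN in Section 6 follows their linear-span construction. Approximating that problem requires time $N^{\Omega(k)}$ for every constant factor under Gap-ETH (Manurangsi, 2020) and for some constant factor under ETH (Gupta et al., 2026). We also use a sequence of growing parities to guide a greedy learner, an idea familiar from the staircase functions of Abbe et al. (2021). The new ingredient is a way to pass a solution to the greedy algorithm that random deletions destroy.

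## 3 PRELIMINARIES

### 3.1 DECISION TREES AND AVERAGE SENSITIVITY

Training data $\mathcal L$ consists of $n$ points in $\{0,1\}^K$ with labels in $\{0,1\}$. The decision rules are the $K$ coordinates. The *total score* $s(\phi,\mathcal L)$ counts the points that a tree $\phi$ classifies correctly, and $\mathrm{opt}_B(\mathcal L)$ is its maximum over trees of depth at most $B$. A *learner* is a randomized algorithm that outputs such a tree.

A node is *common* to two trees if both contain it, with the same rule or label, at the end of the same sequence of rules and answers. The distance $d_{\mathrm{DT}}(\phi,\phi')$ is the total number of nodes of $\phi$ and $\phi'$ that are not common. It is less than $2^{B+2}$. Let $d_{\mathrm{EM}}$ be the associated earth mover's distance. The *average sensitivity* of a learner $A$ on $\mathcal L$ is

$$\frac1n\sum_{x\in\mathcal L}d_{\mathrm{EM}}\bigl(A(\mathcal L),A(\mathcal L-x)\bigr),$$

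where the sum counts points with multiplicity.

### 3.2 GREEDY TREES

A *criterion* is an even convex function $\psi$ on $[-1,1]$ with $\psi(0)=0$, $\psi(1)=1/2$, and $\psi(u)>0$ for $u\ne0$. For a multiset $\mathcal S$ of labeled points, let $\Delta(\mathcal S)$ be the number of labels 1 minus the number of labels 0. A rule $\omega$ splits $\mathcal S$ into its 0-side $\mathcal S_0$ and its 1-side $\mathcal S_1$. Its *merit* is

$$J(\omega,\mathcal S)=\sum_{o\in\{0,1\}}|\mathcal S_o|\,\psi\!\left(\frac{\Delta(\mathcal S_o)}{|\mathcal S_o|}\right),$$

where an empty side contributes zero. The Gini index corresponds to $\psi(u)=u^2/2$. Information gain corresponds to $\psi(u)=(1-H(\frac{1+u}2))/2$, where $H$ is the binary entropy. Hara and Yoshida use the *misclassification criterion* $\psi(u)=|u|/2$. In that case $J(\omega,\mathcal S)+|\mathcal S|/2$ equals $\mathrm{opt}_{\omega,1}(\mathcal S)$, the best score of a depth-one tree with root $\omega$.

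Let $h\ge0$ be an integer. A complete tree of depth $B$ is *$h$-greedy* for $\mathcal L$ if every leaf has a majority label and every internal node has a rule whose merit, on the points reaching that node, is at least the maximum minus $h$. Let $\mathrm{gr}_{B,h}(\mathcal L)$ be the **minimum** score of an $h$-greedy tree. Note that $\mathrm{gr}_{B,h}(\mathcal L)\ge n/2$. A learner is *$(\alpha,h)$-competitive* on $\mathcal L$ if

$$\mathbf E[s(A(\mathcal L),\mathcal L)]\ge\alpha\cdot\mathrm{gr}_{B,h}(\mathcal L).$$

The greedy algorithm is $(1,0)$-competitive however it breaks ties. Because we take the minimum, our lower bounds apply to every tie-breaking rule.

### 3.3 COMPLEXITY ASSUMPTION

rETH states that, for some $\epsilon_0>0$, no bounded-error randomized algorithm decides 3-SAT on $v$ variables in time $O(2^{\epsilon_0v})$.

Fix $k$. An instance of *GapSum$_k$* consists of a target $b\in\mathbb F_2^\ell$ and $k$ lists $(a_{t,j})_{j\in[N]}$, $t\in[k]$, each of $N$ distinct vectors in $\mathbb F_2^\ell$, where $\ell=O(\log N)$. The last $k$ coordinates of $a_{t,j}$ form the $t$th unit vector, and those of $b$ are all one. In a *yes-instance*, $b=\sum_t a_{t,j_t}$ for some $j_1,\dots,j_k$. In a *no-instance*, $b$ is not in the span of any $2k+2$ of the vectors.

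**Lemma 3.1.** *Under rETH, there is $\delta\in(0,1)$ such that, for every sufficiently large $k$, no bounded-error randomized algorithm solves GapSum$_k$ in time $O(N^{\delta k})$.*

This is a version of the coding-theoretic hardness results cited in Section 2, and we claim no novelty for it. Appendix C proves the form that we need.

## 4 HARDNESS OF MATCHING THE GREEDY ALGORITHM

In this section, we state our main result. The constants hidden in running times may depend on $B$ arbitrarily.

**Theorem 4.1.** *Assume rETH. There is a constant $c>0$ such that the following holds for every criterion and every $B\ge1/c$. Let $A$ be a learner that runs in time $O((n+K)^{cB})$ and is $(\alpha,0)$-competitive on all training data. Then there are training data, with $n$ arbitrarily large and $K\le n^{1/c}$, on which the average sensitivity of $A$ is at least*

*(a) $(7\alpha-6)^2\,2^B/8000$, if $6/7<\alpha\le1$;*

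*(b) $(2\alpha-1)^2\,2^{B/2}/8000$, if $1/2<\alpha\le 1$.*

Bound (a) is optimal up to its constant factor, since all distances are below $2^{B+2}$. The threshold $1/2$ in (b) is exact, as a randomly labeled leaf shows. The exponent of the running time is also optimal up to a constant, essentially by Theorem 4.1 of Hara & Yoshida (2023). Their proof leaves an additive constant in the sensitivity, caused by the majority labels at the leaves, so we record a variant without one.

**Proposition 4.2.** *For $\epsilon\in(0,1)$, there is a learner that uses $O(n(2K)^B)$ arithmetic operations, has expected score at least $(1-\epsilon)\mathrm{opt}_B(\mathcal L)$, and has average sensitivity $O(4^B\log(2K)/(\epsilon n))$.*

Thus, on the inputs of Theorem 4.1, exhaustive search has sensitivity $O(\log n/n)$ for fixed $B$ and $\epsilon$.

A small example shows where the difficulty comes from. At some node, one rule scores 101 and a million rivals score 100. We delete a point that the leader classifies correctly and a thousand of the rivals misclassify. Now 1001 rules share the top score, and the remaining data need not reveal which of them was ahead. If one deletion has this effect at $k$ consecutive nodes, about $1000^k$ paths look equally good. A stable learner must still find the path that the greedy algorithm took before the deletion.

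## 5 SENSITIVITY-MARGIN TRADE-OFF

We next weaken the benchmark by allowing $h>0$. Throughout this section, we use the misclassification criterion.

Let SOFTGREEDY be the following learner. At each node of depth less than $B$, with data $\mathcal S$, it picks $\omega$ with probability proportional to $\exp(\lambda\cdot\mathrm{opt}_{\omega,1}(\mathcal S))$. At depth $B$, it picks a label $y$ with probability proportional to $\exp(\lambda n_y)$, where $n_y$ counts the points of $\mathcal S$ with label $y$. This is the fast learner of Hara and Yoshida with a fixed $\lambda$ and randomized leaves.

**Proposition 5.1.** *Let $\epsilon\in(0,1)$, $h\ge1$, and $\lambda=\ln(2^{B+1}K/\epsilon)/h$. Then SOFTGREEDY has average sensitivity at most $2^{B+3}\lambda$, and it is $(1-\epsilon,h)$-competitive whenever $h\le\epsilon n/2^{B+2}$.*

**Theorem 5.2.** *Assume rETH. There is a constant $c>0$ such that, for every $B\ge1/c$, there is $\eta>0$ with the following property. Let $A$ be a learner that receives $h$ as an additional input and runs in time $O((n+K)^{cB})$. Then the following holds for infinitely many $K$ and all integers $0\le h\le\eta K$. If $A(\cdot,h)$ is $(0.9,h)$-competitive on all training data with $K$ features and $K\le n\le2K$, then on one of them its average sensitivity is at least*

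$$\frac{2^B}{10^5B^2(h+1)}.$$

For $\epsilon=0.1$, the two bounds differ by a factor $O(B^2(B+\log K))$. We note that the hard inputs for Theorem 4.1 have more features than points, whereas here $n\ge K$. For $h=0$, the proof of Theorem 5.2 works for every criterion.

The theorem also applies when the benchmark is made robust by subsampling.

**Corollary 5.3.** *Assume rETH, and fix $B\ge1/c$ and $\rho\in(0,1)$. Let $\mathrm{sub}(\mathcal L)$ be the expected score on $\mathcal L$ of a greedy tree grown on a subsample that keeps each point independently with probability $\rho$. Suppose that a learner runs in time $O((n+K)^{cB})$ and always has expected score at least $0.95\,\mathrm{sub}(\mathcal L)$. Then it has average sensitivity $\Omega(1/\sqrt{n\log n})$ on some training data with $n$ arbitrarily large and $K\le n$.*

Hence the rate $\log K/n$ is out of reach for fast learners even against this benchmark.

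## 6 TRAINING DATA CONSTRUCTION

In this section, we describe the reduction behind Theorems 4.1 and 5.2. Let $B\ge5$ and $k=\lfloor(B-1)/2\rfloor$, so that $2k+1\le B\le2k+2$. The input is an instance of GapSum$_k$ and a size parameter $m$.

**Parameters** There are two *settings*, corresponding to the two parts of Theorem 4.1:

- (a) $\mu=7\alpha-6$, $\nu=1/4$, $W=2^B$.
- (b) $\mu=2\alpha-1$, $\nu=1/2$, $W=2^{B/2}$.

We assume $0<\mu\le1$ and fix a rational $\beta\in[\mu/50,\mu/48]$. We choose positive rationals $\gamma_{B-1},\dots,\gamma_0,\eta$, in this order and each sufficiently small, so that the numbers $\kappa_i=5B\eta+2\sum_{i'<i}\gamma_{i'}$ satisfy

$$\kappa_B\le\beta,\qquad \kappa_i<\psi(2^{-B-2}\gamma_i)\quad(0\le i<B).\tag{1}$$

There are also two *schemes*. Each partitions $[k]$ into $g$ *blocks* and fixes a probability $p$.

- *Sparse:* $g=1$, $p=m^{-2}$, and $h=0$.
- *Dense:* $g=k$, $p=1/2$, and $0\le h\le\eta m$. If $h>0$, the criterion is misclassification.

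**Rules** There are two *switches* $\sigma,\sigma'$, *selectors* $e_{t,j}$ and *forms* $f_{t,j}$ for $t\in[k]$ and $j\in[N]$, and *decoys* $w_1,\dots,w_{B-1}$. Thus $K=2kN+B+1$. Put $G_0=\{\sigma,\sigma'\}$ and $G_t=\{e_{t,j}:j\in[N]\}$ for $t\in[k]$.

**Sources** A *source* is a distribution of labeled points together with a weight. Below, $y$ is the label, sums are over $\mathbb F_2$, and rules that are not mentioned have value 0. The bits $q_0,\dots,q_{B-1},r_1,\dots,r_N$ are uniform, and all random choices are independent.

- MAIN, of weight 1. Draw $z\in\mathbb F_2^\ell$ and $w_1,\dots,w_{B-2}$ uniformly, and draw $\xi\sim\mathrm{Bernoulli}(\nu)$. Set
$$y=\langle b,z\rangle,\qquad f_{t,j}=\langle a_{t,j},z\rangle,\qquad w_{B-1}=y+w_1+\dots+w_{B-2}+\xi.$$
- $P_0$, of weight $\gamma_0$. Set $y=\sigma=\sigma'=q_0$.
- $P_i$ for $1\le i<B$, of weight $\gamma_i$. Set $y=q_0+\dots+q_i$, $\sigma=q_0$, $\sigma'=1$, and
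$$e_{t,j}=q_t+1[i=k+t]\,r_j,\qquad f_{t,j}=q_{k+t}+1[i=k+t]\,r_j.$$
- $R_i$ for $1\le i<B$, of weight $\gamma_i$. Set $y=q_0+\dots+q_i$, $\sigma=1$, $\sigma'=q_0$, and $w_{i'}=q_{i'}$ for $1\le i'<B$.
- One *ballot source* per block, of weight $\beta/g$. The label is uniform, $\sigma'=1$, and each $e_{t,j}$ with $t$ in the block is 1 with probability $p$.
- COUNTER, of weight $\beta$. The label is uniform and $\sigma=1$.

---

**Algorithm 1:** HARDDATA

1. From each source, draw $\lfloor m\cdot\text{weight}\rfloor$ *base points*.
2. From each ballot source, draw $2(h+1)$ further points conditioned on label 0. Call them *reserves*.
3. For a switch $\omega$, let $c_y(\omega)$ count the base points with label $y$ and $\omega=1$. Then add $h+1$ to $c_0(\sigma')$.
4. For $t\in[k]$ and $\omega\in G_t$, let $c_y(\omega)$ count the points with label $y$ and $\omega=1$ among the base ballots, the reserves, and the base points of $P_{k+t}$ with $q_0=\dots=q_{t-1}=0$.
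5. For each $0\le t\le k$ and each label $y$, create $\lceil3\eta m\rceil$ *padding points* with label $y$. A rule $\omega\in G_t$ is 1 on the first $\max_{\omega'\in G_t}c_y(\omega')-c_y(\omega)$ of them, or on all of them if there are too few. All other values are 0.
6. Return $\mathcal L_0$, which consists of the base and padding points in random order. The reserves are left out.

---

The sources $P_i$ and $R_i$ confine the greedy algorithm to two routes. After $\sigma'$, it queries all the decoys and attains accuracy $1-\nu$ on MAIN. After $\sigma$, it chooses one selector from each list and then queries the corresponding forms. If these choices solve the instance, it attains accuracy 1 on MAIN. The padding ties the candidates exactly, so that a few ballots decide both the route and all $k$ selectors.

Call a leaf *solving* if $b$ is in the span of the vectors $a_{t,j}$ whose forms are queried on its path. On a no-instance, no tree of depth at most $B$ has a solving leaf. The following lemma, which needs no complexity assumption, handles yes-instances.

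**Lemma 6.1.** *Fix $\psi$, $B$, $\alpha$, a setting, a scheme, and $\theta>0$. Let $N$ be sufficiently large and $m\ge N^\theta$. Suppose that, on all training data with $K$ features and $m\le n\le2m$, a learner $A$ is $(\alpha,h)$-competitive and has average sensitivity at most*

$$\zeta=\frac{\mu^2W}{8000\,g^2(h+1)}.$$

*Then, for every yes-instance, $A(\mathcal L_0)$ has a solving leaf with probability at least $\mu p^k/10$.*

Appendix A proves the lemma, and Appendix B derives the theorems from it.

## 7 CONCLUSION

Under rETH, matching greedy trees stably on all inputs requires a running-time exponent linear in the depth, as exhaustive search does. Against greedy splitting with a margin, the fast learner of Hara and Yoshida, slightly modified, is nearly the most stable fast learner. Our inputs are adversarial, so these results do not conflict with their experiments. It remains open to close the gap between Proposition 5.1 and Theorem 5.2, and to decide whether the bound $\Omega(2^B)$ holds for every ratio above $1/2$.

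## REFERENCES

E. Abbe, E. Boix-Adserà, M. Brennan, G. Bresler, and D. Nagaraj. The staircase property: How hierarchical structure can guide deep learning. *NeurIPS*, 2021.

D. Bertsimas and V. Digalakis Jr. Improving stability in decision tree models. arXiv:2305.17299, 2023.

A. Bhattacharyya, É. Bonnet, L. Egri, S. Ghoshal, Karthik C. S., B. Lin, P. Manurangsi, and D. Marx. Parameterized intractability of even set and shortest vector problem. *J. ACM*, 2021.

N. Bitansky, P. Harsha, Y. Ishai, R. Rothblum, and D. Wu. Dot-product proofs and their applications. *FOCS*, 2024.

L. Breiman. Heuristics of instability and stabilization in model selection. *Ann. Statist.*, 1996.

M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, and J. Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive generalization. *STOC*, 2023.

N. Fleming and Y. Yoshida. Sensitivity lower bounds for approximation algorithms. arXiv:2411.02744, 2024.

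A. Garcia and H. Stichtenoth. On the asymptotic behaviour of some towers of function fields over finite fields. *J. Number Theory*, 1996.

R. Gupta, B. Lin, and X. Zheng. Tight lower bound for approximating parametrized maximum likelihood decoding under ETH. arXiv:2605.08797, 2026.

S. Hara and Y. Yoshida. Average sensitivity of decision tree learning. *ICLR*, 2023.

R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 2001.

C. Koch, C. Strassle, and L.-Y. Tan. Fast decision tree learning solves hard coding-theoretic problems. arXiv:2409.13096, 2024.

P. Manurangsi. Tight running time lower bounds for strong inapproximability of maximum $k$-coverage, unique set cover and related problems. *SODA*, 2020.

F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

J. Ullman and S. Vadhan. PCPs and the hardness of generating private synthetic data. *TCC*, 2011.

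N. Varma and Y. Yoshida. Average sensitivity of graph algorithms. *SODA*, 2021.

Y. Yoshida and Z. Zhang. Sensitivity lower bounds via locally testable codes. arXiv:2606.31657, 2026.

X. Yu and I. Zadik. Stable algorithms lower bounds for estimation. arXiv:2603.22192, 2026.

## A ANALYSIS OF HARDDATA

In this section, we prove Lemma 6.1. Asymptotic notation refers to $N\to\infty$ and is uniform in the instance and in $h$.

We treat training data as multisets and present them to $A$ in random order. This preserves competitiveness. It also preserves the sensitivity bound, because $d_{\mathrm{EM}}$ is jointly convex and deleting a given point from a random order leaves a random order.

### A.1 SETUP

Fix a solution $j_1,\dots,j_k$, and write $e_t^*=e_{t,j_t}$ and $f_t^*=f_{t,j_t}$. A ballot is *clean* if its label is 0 and $e_t^*=0$ for all $t$. To *clean* a reserve, set all its values $e_t^*$ to 0. There are $T=2g(h+1)$ reserves. For $0\le l\le T$, let $\mathcal L_l$ be $\mathcal L_0$ together with the first $l$ reserves, cleaned. The solution is used only in this analysis, and HARDDATA does not need it.

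The number of padding points and reserves is at most

$$(8k+6)\eta m+O(1)\le(4B+2)\eta m+O(1).\tag{2}$$

By (1), each $\mathcal L_l$ therefore has $m$ points from MAIN and at most $3\beta m$ others. In particular, $m\le|\mathcal L_l|\le2m$.

A *cell* is a conjunction of at most $B$ conditions of the form $\omega=o$. Let $\mathcal G$ be the event that, for every source, label, and cell, the number of base points from that source with that label in that cell is within $m^{2/3}$ of $m\cdot\text{weight}\cdot\text{probability}$. There are at most $(2K+1)^B$ cells, and $\log K=O(\log m)$. Hoeffding's inequality gives $\Pr[\mathcal G]=1-o(1)$.

Let $u_t$ count the reserves with $e_t^*=1$ before cleaning. Let $\mathcal E$ be the event that both of the following hold.

- (E1) $u_t>h$ for all $t\in[k]$.
- (E2) Each ballot source has at least $\beta m/(5g)$ clean base ballots. In the sparse scheme, moreover, all $e_t^*$ vanish on all base ballots.

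The $u_t$ are independent $\mathrm{Binomial}(2h+2,p)$ variables, so (E1) has probability at least $p^k$ in both schemes. A base ballot is clean with probability at least $1/4$. In the sparse scheme, the second part of (E2) fails with probability at most $kmp=o(1)$. Hence (E2) has probability $1-o(1)$. Since (E1) depends only on the reserves, while (E2) and $\mathcal G$ depend only on the base points,

$$\Pr[\mathcal E]\ge(1-o(1))p^k,\qquad\Pr[\mathcal G\mid\mathcal E]=1-o(1).\tag{3}$$

We need two elementary lemmas.

**Lemma A.1.** *(i) Let $D=|\Delta(\mathcal S_0)|+|\Delta(\mathcal S_1)|$ and $M\ge|\mathcal S|$, with $M>0$. Then $M\psi(D/M)\le J(\omega,\mathcal S)\le D/2$.*

*(ii) Suppose that $\omega$ and $\omega'$ both have $\Delta>0$ on the 1-side and $\Delta<0$ on the 0-side. Suppose that their 1-sides contain equally many labels 1, and that of $\omega$ contains $u\ge1$ fewer labels 0. Then $J(\omega,\mathcal S)>J(\omega',\mathcal S)$. For the misclassification criterion, the difference is $u$.*

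*Proof.* By convexity, $\psi(x)/x$ is positive, nondecreasing, and at most $1/2$ on $(0,1]$. Together with Jensen's inequality, this gives (i). For (ii), a side contributes $|\Delta|\cdot\psi(x)/x$, where $x$ is $|\Delta|$ divided by the size of the side. On each side, passing from $\omega'$ to $\omega$ raises $|\Delta|$ by $u$ and does not lower $x$. ∎

Call a cell *solving* if the vectors of its forms span $b$, and *full* if it queries every decoy.

**Lemma A.2.** *Consider a cell of positive probability under MAIN.*

*(i) If it is solving, then it queries a form from every list and has probability at most $2^{-k}$.*

*(ii) If it is full, then it is not solving and has probability at most $2^{1-B}$. Conditioned on the cell, $y=w_1+\dots+w_{B-1}$ with probability $1-\nu$.*

*(iii) Otherwise, $y$ is uniform conditioned on the cell.*

*Proof.* The last $k$ coordinates show that spanning $b$ requires a vector from every list, and that vectors from different lists are linearly independent. This gives (i).

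If the cell is not solving, then $y$ is uniform and independent of the queried forms. Given $z$, any $B-2$ decoys are uniform, which gives (iii).

A full cell queries at most one form, so it is not solving. The uniform bit $y$ masks $w_{B-1}$. Hence the decoys are jointly uniform, and $\xi$ is independent of all the answers. This gives (ii). ∎

### A.2 GREEDY TREES

Consider the sequences

$$\sigma,e_1^*,\dots,e_k^*,f_1^*,\dots,f_k^*\qquad\text{and}\qquad\sigma',w_1,\dots,w_{B-1}.$$

A *hidden node* is reached by querying a proper prefix of the first sequence, and a *decoy node* by querying a proper prefix of the second. In both cases, the answers to switches and selectors must be 0. We call the following rules *admissible*:

- at the root, the two switches;
- at a hidden node of depth $t\in[k]$, the rules of $G_t$;
- at a hidden node of depth $k+t$ with $t\in[k]$, the rule $f_t^*$;
- at a decoy node of depth $i\ge1$, the rule $w_i$.

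**Lemma A.3.** *Assume $\mathcal G$. An $h$-greedy tree for any $\mathcal L_l$ uses an admissible rule at each of its hidden or decoy nodes. At such a node, every admissible switch or selector has $\Delta>0$ on its 1-side and $\Delta<0$ on its 0-side.*

*Proof.* Take such a node of depth $i$, a rule $\omega$, and an answer $o$. They define a cell $\Gamma$ with $i+1$ conditions. The *bias* of a source is $\mathbf E[(2y-1)1_\Gamma]$. Let $\Sigma$ be the weighted sum of the biases of all sources except the $P_{i'}$ and $R_{i'}$ with $i'<i$. By $\mathcal G$ and (2),

$$|\Delta(\mathcal L_l\cap\Gamma)-\Sigma m|\le\kappa_im.\tag{4}$$

We now compute $\Sigma$. The ballot sources and COUNTER have bias zero, since their labels are independent of their features.

In $P_{i'}$ and $R_{i'}$, the label and the rules are affine functions of uniform bits. The bias is thus zero unless $y$ is a constant plus a sum of queried rules. Each rule involves at most one of the bits $q_0,\dots,q_{B-1}$, so the bias is zero for $i'>i$. For $i'=i$, the queried rules must involve $q_0,\dots,q_i$, one each, and add up to $y$. There are three cases.

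- At the root, this holds in $P_0$ exactly when $\omega$ is a switch.
- At any other hidden node, it fails in $R_i$, where $\sigma$ is constant. In $P_i$, the rule $\omega$ must involve $q_i$. For $i\le k$, this means $\omega\in G_i$. For $i=k+t$, it means $\omega=f_{t,j}$ for some $j$. The queried rules then add up to $y+r_{j_t}+r_j$, so $j=j_t$.
- At any other decoy node, it fails in $P_i$, where $\sigma'$ is constant. In $R_i$, it holds exactly when $\omega=w_i$.

Thus an inadmissible rule receives no bias from these sources. For an admissible rule, exactly one of them contributes. In that source, $\Gamma$ has probability $2^{-i-1}$ and the label is the sum of the answers.

By Lemma A.2, MAIN has bias zero unless $\Gamma$ is solving or full. The cell can be solving only at a hidden node of depth $2k$, with $\omega=f_{k,j}$ and $a_{k,j}=a_{k,j_k}$. The vectors in a list are distinct, so $\omega=f_k^*$. The cell can be full only at a decoy node of depth $B-1$, with $\omega=w_{B-1}$. In both cases $\omega$ is admissible, and the bias of MAIN is zero or again favors the sum of the answers.

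We conclude that $\Sigma=0$ if $\omega$ is inadmissible, and $|\Sigma|\ge2^{-B}\gamma_i$ if it is admissible. For an admissible switch or selector, $\Sigma$ has the sign of $2o-1$. By (1), $\kappa_i<2^{-B-3}\gamma_i$, so (4) gives the claim about signs.

By (4) and Lemma A.1(i), an inadmissible rule has merit at most $\kappa_im$. An admissible rule has $D\ge2^{-B-1}\gamma_im$, so its merit is at least

$$2m\,\psi(2^{-B-2}\gamma_i)>2\kappa_im\ge\kappa_im+h.\qquad∎$$

**Lemma A.4.** *On $\mathcal G\cap\mathcal E$, we have $\mathrm{gr}_{B,h}(\mathcal L_0)\ge(1-\nu-o(1))m$ and $\mathrm{gr}_{B,h}(\mathcal L_T)\ge m$.*

*Proof.* We first check that there is enough padding. The two switches have equal weighted probabilities of being 1 with a given label: $P_i$ mirrors $R_i$, and the ballot sources mirror COUNTER. The selectors of $G_t$ are symmetric in every source. Moreover, on $P_{k+t}$, the condition $q_0=\dots=q_{t-1}=0$ is the cell $\sigma=e_{1,1}=\dots=e_{t-1,1}=0$. By $\mathcal G$, the values of $c_y$ within each $G_t$ thus differ by at most $2(h+1)+O(m^{2/3})\le3\eta m$.

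Consequently, the 1-sides of the switches contain equally many labels 1 in every $\mathcal L_l$. In $\mathcal L_0$, the 1-side of $\sigma'$ contains $h+1$ fewer labels 0 than that of $\sigma$. By Lemmas A.3 and A.1(ii), every $h$-greedy tree for $\mathcal L_0$ has root $\sigma'$. By Lemma A.3, it then queries all decoys on every point of MAIN. Predicting their sum is correct on $(1-\nu-o(1))m$ of these points, and majority labels achieve at least this score.

Each reserve has label 0, $\sigma'=1$, and $\sigma=0$. In $\mathcal L_T$, the 1-side of $\sigma$ therefore contains $T-(h+1)\ge h+1$ fewer labels 0 than that of $\sigma'$. So the root is $\sigma$.

Now consider the hidden node of depth $t\in[k]$ for $\mathcal L_T$. The rules of $G_t$ can disagree only on three kinds of points:

1. The ballots of the block containing $t$. All of them reach the node. In the dense scheme, earlier selectors vanish on them by definition. In the sparse scheme, this follows from (E2) and cleaning.
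2. The points of $P_{k+t}$. They reach the node exactly when $q_0=\dots=q_{t-1}=0$.
3. The padding points for $G_t$. All of them reach the node.

These are precisely the contributions that Steps 4 and 5 equalize, except that the reserves have since been cleaned. Hence all rules of $G_t$ have the same label counts on their 1-sides, except that $e_t^*$ has $u_t>h$ fewer labels 0. By Lemmas A.3 and A.1(ii), the tree uses $e_t^*$.

By Lemma A.3, the tree then queries $f_1^*,\dots,f_k^*$ on every point of MAIN. Their sum is the label, so the points of MAIN in any one leaf have the same label. Majority labels therefore achieve a score of at least $m$. ∎

### A.3 AVERAGE SENSITIVITY

Average sensitivity controls a random deletion, whereas $\mathcal L_{l-1}$ is obtained from $\mathcal L_l$ by deleting a specific point. The next lemma shows that this point is indistinguishable from many others.

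**Lemma A.5.** $\mathbf E[d_{\mathrm{EM}}(A(\mathcal L_0),A(\mathcal L_T))\mid\mathcal E]\le\mu W/8$.

*Proof.* Condition on all base points other than ballots, and on the labels and the values $e_1^*,\dots,e_k^*$ of all base ballots and reserves. This information determines whether $\mathcal E$ holds and which base ballots are clean. Assume that $\mathcal E$ holds. Within one ballot source, the vectors of remaining selector values are still independent and identically distributed.

Fix $l\in[T]$, and let $x$ be a clean base ballot from the same source as the $l$th reserve. Exchange the remaining selector values of these two ballots. This preserves the conditional distribution. Both ballots have label 0, so every $c_y(\omega)$ is unchanged, and so is the padding. After cleaning, the operation simply exchanges two points of $\mathcal L_l$. Hence $(\mathcal L_l,\mathcal L_{l-1})$ and $(\mathcal L_l,\mathcal L_l-x)$ have the same conditional distribution.

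Averaging over the at least $\beta m/(5g)$ choices of $x$, and taking conditional expectations, gives

$$\mathbf E\,d_{\mathrm{EM}}(A(\mathcal L_l),A(\mathcal L_{l-1}))\le\frac{5g}{\beta m}\,\mathbf E\sum_{x\in\mathcal L_l}d_{\mathrm{EM}}(A(\mathcal L_l),A(\mathcal L_l-x))\le\frac{10g\zeta}{\beta}.$$

Summing over $l$ and using $\beta\ge\mu/50$, we obtain the bound $20g^2(h+1)\zeta/\beta\le\mu W/8$. ∎

### A.4 PROOF OF LEMMA 6.1

For a tree $\phi$ of depth at most $B$ and a random point of MAIN, let $\mathrm{acc}(\phi)$ be the probability of a correct prediction. Let $\Phi(\phi)$ and $\Psi(\phi)$ be the probabilities of reaching a full leaf and a solving leaf, respectively. Lemma A.2 gives

$$\mathrm{acc}\le\tfrac12+(\tfrac12-\nu)\Phi+\tfrac12\Psi,\qquad\mathrm{acc}\le1-\nu\Phi.\tag{5}$$

A common leaf of two trees contributes equally to both. By Lemma A.2, any other leaf contributes at most $2^{1-B}$ to $\Phi$ and at most $2^{-k}\le2^{1-B/2}$ to $\Psi$. Thus $\Phi$ in setting (a), and $\Psi$ in setting (b), are $(2/W)$-Lipschitz with respect to $d_{\mathrm{DT}}$.

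Write $\mathrm{acc}_l$, $\Phi_l$, and $\Psi_l$ for the expected values of these quantities at $A(\mathcal L_l)$, conditioned on $\mathcal E$. Lemma A.5 yields

$$|\Phi_0-\Phi_T|\le\mu/4\ \text{ in setting (a)},\qquad|\Psi_0-\Psi_T|\le\mu/4\ \text{ in setting (b)}.\tag{6}$$

On $\mathcal G$, every tree of depth at most $B$ has $s(\phi,\mathcal L_l)\le(\mathrm{acc}(\phi)+3\beta+o(1))m$. Competitiveness, Lemma A.4, and (3) therefore give

$$\mathrm{acc}_0\ge\alpha(1-\nu)-3\beta-o(1),\qquad\mathrm{acc}_T\ge\alpha-3\beta-o(1).\tag{7}$$

In setting (a), (5) and (7) imply

$$\Phi_0\ge3\alpha-2-12\beta-2\Psi_0-o(1),\qquad\Phi_T\le4-4\alpha+12\beta+o(1).$$

Since $24\beta\le\mu/2$, we get $\Phi_0-\Phi_T\ge\mu/2-2\Psi_0-o(1)$. By (6), $\Psi_0\ge\mu/8-o(1)$.

In setting (b), (5) and (7) imply $\Psi_T\ge\mu-6\beta-o(1)\ge\mu/2$. By (6), $\Psi_0\ge\mu/4$.

A tree without a solving leaf has $\Psi=0$, and $\Psi\le1$ always. Hence $A(\mathcal L_0)$ has a solving leaf with probability at least $\Pr[\mathcal E]\cdot\Psi_0$. By (3), this is at least $\mu p^k/10$ for large $N$. ∎

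## B MISSING PROOFS OF SECTIONS 4 AND 5

### B.1 LOWER BOUNDS

Let $\delta$ be as in Lemma 3.1. Choose $c\le\delta/10$ so small that, for $B\ge1/c$, the lemma applies to $k=\lfloor(B-1)/2\rfloor$ and $\delta k\ge10$. Note that $cB\le3ck\le0.3\delta k$.

A *trial* runs HARDDATA, runs $A$ on $\mathcal L_0$, and looks for a solving leaf by Gaussian elimination. For $m=O(N)$, it takes time $O(N^3+N^{cB})=O(N^{0.3\delta k})$. No trial succeeds on a no-instance.

*Proof of Theorem 4.1.* Suppose that the conclusion of (a) or (b) fails. Use the corresponding setting and the sparse scheme, with $m=\lceil N^{\delta/8}\rceil$. For large $N$ we have $K\le m^{1/c}$, so the hypothesis of Lemma 6.1 holds. On a yes-instance, one of $O(p^{-k})=O(N^{\delta k/4})$ independent trials succeeds with probability at least $2/3$. This solves GapSum$_k$ in time $O(N^{\delta k})$, contradicting Lemma 3.1. ∎

*Proof of Theorem 5.2.* Use setting (a) with $\alpha=0.9$, the dense scheme, $m=K$, and $\eta$ from (1). Then $\zeta\ge2^B/(10^5B^2(h+1))$. If the theorem fails, then for every large $N$ there is $h\le\eta m$ such that $A(\cdot,h)$ satisfies the hypothesis of Lemma 6.1. We run $O(2^k)$ trials for each of the $O(N)$ values of $h$. This again solves GapSum$_k$ in time $O(N^{\delta k})$. ∎

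*Proof of Corollary 5.3.* Let $K\le n\le2K$ and $u=\sqrt{2Bn\ln(2K+1)}$. By Hoeffding's inequality, with probability $1-o(1)$, the subsample count of every label in every cell is within $u$ of $\rho$ times its count in $\mathcal L$.

On this event, each rule of the subsample's greedy tree has merit within $4u/\rho$ of the maximum for $\mathcal L$. Each leaf label loses at most $2u/\rho$ against a majority label. Hence $\mathrm{sub}(\mathcal L)\ge\mathrm{gr}_{B,h}(\mathcal L)-o(n)$ for some $h=O(\sqrt{K\log K})$ that does not depend on $\mathcal L$. Since $\mathrm{gr}_{B,h}(\mathcal L)\ge n/2$, the learner is $(0.9,h)$-competitive for large $K$, and Theorem 5.2 applies. ∎

### B.2 UPPER BOUNDS

We use two standard facts about the exponential mechanism (McSherry & Talwar, 2007), which picks one of $M$ options with probability proportional to $\exp(\lambda\cdot\text{score})$. Its score is more than $h$ below the maximum with probability at most $Me^{-\lambda h}$. Its expected score is at most $(\ln M)/\lambda$ below the maximum.

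*Proof of Proposition 4.2.* There are $M\le(2K)^{2^B}$ complete trees of depth $B$. Apply the mechanism to their accuracies $s(\phi,\mathcal L)/n$, with $\lambda=2(\ln M)/\epsilon$. The expected loss in total score is at most $\epsilon n/2\le\epsilon\,\mathrm{opt}_B(\mathcal L)$.

A deletion changes each accuracy by at most $1/n$, and hence changes the output distribution by at most $2\lambda/n$ in total variation. Multiplying by $2^{B+2}$ gives the sensitivity bound. The total weight $Z_d(\mathcal S)$ of the depth-$d$ subtrees on data $\mathcal S$ satisfies $Z_d(\mathcal S)=\sum_\omega Z_{d-1}(\mathcal S_0)Z_{d-1}(\mathcal S_1)$. This recursion lets us sample from the root down in $O(n(2K)^B)$ operations. ∎

*Proof of Proposition 5.1.* With probability at least $1-2^BKe^{-\lambda h}=1-\epsilon/2$, every chosen rule is within $h$ of the best. Each leaf loses at most $(\ln2)/\lambda\le h$ in expectation against a majority label. If $h\le\epsilon n/2^{B+2}$, the expected score is therefore at least

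$$(1-\epsilon/2)\,\mathrm{gr}_{B,h}(\mathcal L)-2^Bh\ge(1-\epsilon)\,\mathrm{gr}_{B,h}(\mathcal L).$$

Couple the runs on $\mathcal L$ and $\mathcal L-x$ optimally, node by node, from the root. While they agree, only the nodes on the path of $x$ see different data. At such a node, every score drops by 0 or 1, so the choices differ with probability at most $1-e^{-\lambda}\le\lambda$. A first disagreement at depth $i$ costs less than $2^{B-i+2}$. Summing over $i$ gives $2^{B+3}\lambda$. ∎

## C MISSING PROOF OF SECTION 3

We prove Lemma 3.1 by combining two known ideas. We check products with multiplication codes, as in Bitansky et al. (2024), and we force an odd number of vectors from each list, as in Bhattacharyya et al. (2021). Let $\mathbb F=\mathbb F_{64^2}$, and let $*$ denote the entrywise product.

**Claim C.1.** *For $k\ge4096$, there are linear codes $C\subseteq C'\subseteq\mathbb F^k$ such that $\dim C\ge k/4096$, $C*C\subseteq C'$, and every nonzero word of $C'$ has weight more than $3k/4$.*

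*Proof.* For each $i\ge1$, the tower of Garcia & Stichtenoth (1996) contains a function field over $\mathbb F$ of genus less than $64^i$ with more than $k_0=63\cdot64^i$ rational places. Take the largest $i$ with $k_0\le k$, and fix a rational place $Q$. Evaluate functions at $k_0$ other rational places, repeated cyclically to length $k$.

Let $C$ and $C'$ be the evaluations of the functions with no pole other than $Q$, where the pole order is at most $2\cdot64^i$ and $4\cdot64^i$, respectively. A nonzero such function has at most $4\cdot64^i$ zeros. Each place is repeated at most $2k/k_0$ times, so the function vanishes in at most $8k/63<k/4$ coordinates. In particular, evaluation is injective. The Riemann–Roch theorem gives $\dim C>64^i>k/4096$. ∎

*Proof of Lemma 3.1.* By the sparsification lemma (Impagliazzo et al., 2001), rETH remains true, with another constant, when $v$ counts both variables and clauses. Using two products per clause, we express satisfiability as the existence of $x,y,z\in\mathbb F_2^M$, with $M=O(v)$, that satisfy $z=x*y$ and a system of $O(v)$ affine equations.

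Let $I\subseteq[k]$ be an information set of $C$, and put $M'=\lceil M/|I|\rceil$. Identify $[M]$ with a subset of $[M']\times I$. Impose the following conditions on matrices $X,Y,Z\in\mathbb F^{M'\times k}$:

- The rows of $X$ and $Y$ lie in $C$, and the rows of $Z$ lie in $C'$.
- The entries at the $M$ chosen positions lie in $\mathbb F_2$ and satisfy the affine equations.

These conditions are affine over $\mathbb F_2$. In terms of the columns, they read $\sum_t\Lambda_t(X_t,Y_t,Z_t)=b'$ for some $\mathbb F_2$-linear maps $\Lambda_t$. Each $\Lambda_t$ is injective, because neither code has a word of weight one.

Let list $t$ consist of the vectors $\Lambda_t(U,V,U*V)$ for $U,V\in\mathbb F^{M'}$, each followed by the $t$th unit vector. Let $b$ be $b'$ followed by $k$ ones. Each list has $N=|\mathbb F|^{2M'}=2^{O(v/k+1)}$ distinct vectors, with an absolute constant in the exponent.

If the formula is satisfiable, encode $x$ and $y$ row by row and put $Z=X*Y$. This gives a yes-instance.

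Conversely, suppose that $b$ is a sum of at most $2k+2$ of the vectors. Each list contributes an odd number, so all but at most $k/2+1$ lists contribute exactly one. Adding the triples $(U,V,U*V)$ within each list gives matrices that satisfy the affine conditions, with $Z=X*Y$ outside at most $k/2+1$ columns. Every row of $Z-X*Y$ lies in $C'$ and has weight at most $3k/4$, so it is zero. Hence the formula is satisfiable.

An algorithm for GapSum$_k$ with running time $O(N^{\delta k})$ would thus decide the formula in time $O(2^{O(\delta+1/k)v})$. For a sufficiently small $\delta$ and every sufficiently large $k$, this contradicts rETH. ∎
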